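# Sharp concentration for strongly log-concave distributions restricted to a lattice

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study laws proportional to $e^{-\psi}$ on $\mathbb Z^n$, $n\ge2$, where the Hessian of $\psi$ lies between $\gamma I$ and $\kappa\gamma I$ and $0<\gamma\le1$. We determine, up to absolute constants, the worst-case deviations of Lipschitz functions and of convex Lipschitz functions. An explicit example shows that dimension-free concentration fails for every $\kappa>1$, and that even the sample mean need not concentrate. We also determine how much smoothness helps. For 1-strongly convex potentials whose derivatives of orders $2,\dots,r$ are bounded by a fixed $K>1$, restricted to $h\mathbb Z^n$ with $h\le1$, the largest variance of a unit linear statistic is of order $1+nh^{2r-2}$.

**Keywords:** concentration inequalities; count data; strongly log-concave distributions; discrete Prékopa–Leindler inequality; lower bounds

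**Mathematics Subject Classification:** 60E15, 52A40

## 1. Introduction

Non-asymptotic error bounds in high-dimensional regression require tail estimates for functions of many observations. For continuous data, strong log-concavity provides such estimates without independence. If $X$ has density proportional to $e^{-\psi}$ on $\mathbb R^n$ and $\nabla^2\psi\succeq\gamma I$, then

$$P(|f(X)-\mathrm Ef(X)|\ge t)\le2e^{-\gamma t^2/2}\tag{1.1}$$

for every $f$ that is 1-Lipschitz for the Euclidean norm $|\cdot|$. Bounds of this kind follow from the Prékopa–Leindler inequality [3, 13].

For count data, Zhang and Huang [17, Proposition 1], following [18], state a dimension-free analogue of (1.1) on $\mathbb Z^n$ under the condition

$$\psi(x)+\psi(y)-\psi\Big(\Big\lceil\frac{x+y}2\Big\rceil\Big)-\psi\Big(\Big\lfloor\frac{x+y}2\Big\rfloor\Big)\ge\frac\gamma4|x-y|^2,\qquad x,y\in\mathbb Z^n.\tag{1.2}$$

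The left side vanishes when $y=x+e_1$, so no real-valued $\psi$ satisfies (1.2) with $\gamma>0$. The most direct replacement is to keep the hypothesis of (1.1) and restrict the density to the lattice. As noted in [17], restriction need not preserve discrete convexity. We determine how much concentration it loses.

One upper bound follows quickly from known results. If also $\nabla^2\psi\preceq\kappa\gamma I$, then (1.2) holds after subtracting $\kappa\gamma n/4$ from its right side. The discrete Prékopa–Leindler inequality [8, 10] then bounds deviations by $C(\sqrt{u/\gamma}+\sqrt{\kappa n})$ with probability $1-e^{-u}$, for $u\ge1$. One might expect the second term to be removable for linear statistics, since centered lattice Gaussians have dimension-free linear tails [2]. We show that it is necessary for every $\kappa\ge2$, and we find the smaller terms that replace it as $\kappa\downarrow1$. We also show that, with $r$ bounded derivatives, the critical mesh for linear statistics is $n^{-1/(2r-2)}$.

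Among related works, Fradelizi, Gavalakis and Rapaport [6] compare log-concave densities with their lattice restrictions, with constants that depend on the dimension. Concentration and functional inequalities are known under intrinsically discrete hypotheses, on a multilinear extension [1, 5] or on ratios of neighboring probabilities [4]. Further lattice versions of the Prékopa–Leindler inequality appear in [9, 16]. To our knowledge, neither the counterexample nor the matching rates below were known.

The proofs borrow several ideas. We use the displacement convexity theorem of Gozlan, Roberto, Samson and Tetali [7], tensorized by the Knothe coupling as in [15], and Marton's weak transport cost and concentration argument [12]. Random midpoints are used on the cube in [14]. The square-root statistic in Section 3.1 adapts the classical example showing that Talagrand's inequality needs convexity [11].

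Section 2 states the results and an application to multiplier processes. Section 3 contains the proofs, and Section 4 concludes.

## 2. Concentration for lattice restrictions

### 2.1. Main results

**Definition 1.** For $\gamma>0$ and $\kappa\ge1$, let $\mathcal P_n(\gamma,\kappa)$ be the set of laws $\mu(x)\propto e^{-\psi(x)}$ on $\mathbb Z^n$ with $\psi\in C^2(\mathbb R^n)$ and $\gamma I\preceq\nabla^2\psi\preceq\kappa\gamma I$.

Small $\gamma$ means that the lattice is fine relative to the spread of the distribution. For $u\ge0$, put

$$t_{\rm Lip}(u)=\sqrt{\frac u\gamma}+\Big(\frac{nu}\gamma\Big)^{1/4}+\sqrt{(\kappa-1)n},\qquad t_{\rm cvx}(u)=\sqrt{\frac u\gamma}+(\kappa-1)\sqrt{\frac n\kappa}.$$

Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Theorem 1.** *[Sharp deviations] Let $n\ge2$, $0<\gamma\le1$, $\kappa\ge1$ and $u\ge1$.*

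*(i) If $X\sim\mu\in\mathcal P_n(\gamma,\kappa)$ and $f:\mathbb R^n\to\mathbb R$ is 1-Lipschitz, then*

$$P\big(|f(X)-\mathrm Ef(X)|>Ct_{\rm Lip}(u)\big)\le e^{-u}.$$

*If $f$ is also convex, the same holds with $t_{\rm cvx}$.*

*(ii) There are $\mu\in\mathcal P_n(\gamma,\kappa)$ and a 1-Lipschitz $f$ such that, for $X\sim\mu$,*

$$P\big(|f(X)-\mathrm Ef(X)|\ge ct_{\rm Lip}(u)\big)\ge ce^{-u}.$$

*The same holds with $t_{\rm cvx}$ for some $\mu\in\mathcal P_n(\gamma,\kappa)$ and a linear 1-Lipschitz $f$.*

In particular, the worst-case variances are of orders

$$\frac1\gamma+\sqrt{\frac n\gamma}+(\kappa-1)n\quad\text{(Lipschitz)},\qquad\frac1\gamma+\frac{(\kappa-1)^2}{\kappa}\,n\quad\text{(linear or convex Lipschitz)}.$$

The main example is explicit. Write $S(x)=\sum_jx_j$ and $\bar x=S(x)/n$.

**Proposition 1.** *[A convex potential whose sample mean does not concentrate] There is an absolute constant $C_1$ with the following property. Let $0<\beta\le\gamma\le1$ and $n\beta^2\ge C_1\gamma$. Put $m=\lceil40\pi^2(\gamma+\beta)/\beta\rceil$ and*

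$$G(x)=\frac\beta2|x|^2+\frac{\beta n}{4\pi^2m}\operatorname{Re}\bigg[\Big(\frac1n\sum_{j=1}^ne^{2\pi\mathrm i(\bar x-x_j)}\Big)^m\bigg].\tag{2.1}$$

*Then $0\preceq\nabla^2G\preceq2\beta I$, and $|\partial_z^jG|\le C(j)\beta$ for every unit vector $z$ and every $j\ge2$. If $X$ has mass function proportional to $e^{-\gamma|x|^2/2-G(x)}$ on $\mathbb Z^n$, then*

$$\mathrm EX=0,\qquad P(|\bar X|\ge c\beta/\gamma)\ge1/2.$$

On the lattice, the real part in (2.1) equals $\cos(2\pi m\bar x)$. That cosine has curvature of order $m^2/n$, whereas the extension in (2.1) has curvature at most $4\pi^2m/n$. A convex potential can therefore have several deep wells in $\bar x$ after restriction.

### 2.2. Application: multiplier processes with count data

Let $w_i:\Theta\to[-1,1]$ be deterministic functions, and set

$$Z(Y)=\sup_{\theta\in\Theta}\frac1n\sum_{i=1}^nw_i(\theta)(Y_i-\mathrm EY_i).$$

This supremum dominates the sum with weights $w_i(\hat\theta)$ for every $\Theta$-valued estimator $\hat\theta$.

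**Corollary 1.** *Let $n\ge2$, $0<\gamma\le1$, $0<\delta\le1/e$ and $Y\sim\mu\in\mathcal P_n(\gamma,\kappa)$. With probability at least $1-\delta$,*

$$|Z(Y)-\mathrm EZ(Y)|\le C\bigg(\sqrt{\frac{\log(1/\delta)}{\gamma n}}+\frac{\kappa-1}{\sqrt\kappa}\bigg).$$

*Both terms are optimal in the sense of Theorem 1(ii), even for a single weight vector in $\{0,1\}^n$.*

Indeed, $Z$ is convex and $n^{-1/2}$-Lipschitz, and the linear examples in the proof of Theorem 1(ii) are normalized sums of at least $n/3$ coordinates. The second term does not vanish as $n\to\infty$. The examples that force it have dependent coordinates, although (1.1) applies to their continuous counterparts.

### 2.3. Smoother potentials and the critical mesh

**Theorem 2.** *[Critical mesh for weighted sums] Fix an integer $r\ge2$. Let $n\ge1$ and $0<h\le1$, and let $X$ have mass function proportional to $e^{-V}$ on $h\mathbb Z^n$.*

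*(i) Suppose that $V\in C^r(\mathbb R^n)$, $\nabla^2V\succeq I$, and $|\partial_i^jV|\le K$ for $1\le i\le n$ and $2\le j\le r$. Then*

$$\mathrm Ee^{\langle\lambda,X-\mathrm EX\rangle}\le\exp\big(2|\lambda|^2+C(r,K)\,nh^{2r-2}\big),\qquad\lambda\in\mathbb R^n.\tag{2.2}$$

*(ii) Let $0<\delta\le1$ and $nh^{2r-2}\ge C(r,\delta)$. There is an even, convex, real-analytic function $G_h$, with all unit directional derivatives of orders $2,\dots,r$ bounded by $\delta$, such that $V=|x|^2/2+G_h$ gives*

$$P\big(|S(X)|\ge c(r,\delta)\,nh^{r-1}\big)\ge1/2.$$

*Consequently, for fixed $r$ and $K>1$, the supremum of $\operatorname{Var}\langle w,X\rangle$ over unit vectors $w$ and the potentials in (i) is of order $1+nh^{2r-2}$.*

Thus these variances stay bounded exactly when $h=O(n^{-1/(2r-2)})$. Bounds on finitely many derivatives never permit a mesh independent of the dimension, however close the potential is to the Gaussian one in those derivatives.

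## 3. Theoretical proofs

Write $\mathcal H$ for Shannon entropy and $\mathrm{KL}$ for relative entropy. Let $q_{a,b}(k)\propto e^{-a(k-b)^2/2}$ be the discrete Gaussian on $\mathbb Z$. For $0<a\le3$ and $b\in\mathbb R$, comparison with integrals gives

$$\sum_ke^{-a(k-b)^2/2}\asymp a^{-1/2},\qquad\sum_k(k-b)^2q_{a,b}(k)\le C/a.\tag{3.1}$$

The main proofs use Lemmas 1, 3 and 5, which are proved in Sections 3.2 and 3.3.

### 3.1. Proofs of main results

**Proof of Proposition 1:** Let $j_1,\dots,j_m$ be independent and uniform on $\{1,\dots,n\}$. The $m$th power in (2.1) equals

$$\Phi(x)=\mathrm E\exp\Big(2\pi\mathrm i\sum_{l=1}^m(\bar x-x_{j_l})\Big).$$

For a unit vector $z$, the variables $\zeta_l=\bar z-z_{j_l}$ are independent and centered, with $|\zeta_l|\le1$ and $\mathrm E\zeta_l^2\le1/n$. Differentiation gives

$$|\partial_z^j\Phi|\le(2\pi)^j\,\mathrm E|\zeta_1+\dots+\zeta_m|^j.\tag{3.2}$$

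For $j=2$ this is at most $4\pi^2m/n$, which proves the Hessian bounds.

Put $a=\gamma+\beta$, $T=n/m$, $A=\beta T/(4\pi^2)$ and $R=aT^2/n$. The choice of $m$ gives $A\ge10R$ and $T\ge c\beta n/\gamma$. Hence $R\ge cn\beta^2/\gamma$. For large $C_1$, this exceeds the constant $C_0$ of Lemma 1 and forces $T\ge1$, that is, $m\le n$. Rosenthal's inequality now bounds (3.2) by $C(j)\{m/n+(m/n)^{j/2}\}\le2C(j)m/n$. This proves the remaining derivative bounds.

The law of $X$ is symmetric and proportional to $e^{-A\cos(2\pi S/T)}q_{a,0}^{\otimes n}$. Lemma 1(b) gives $P(|S(X)|\ge T/6)\ge1/2$. ∎

**Proof of Theorem 1(ii):** It suffices to attain each summand of $t_{\rm Lip}$ and $t_{\rm cvx}$ separately. On $\mathbb Z^n$, define

$$f_1=S/\sqrt n,\qquad f_2=\operatorname{sgn}(S)\sqrt{|S|/2}.$$

For lattice points,

$$|f_2(x)-f_2(y)|^2\le|S(x)-S(y)|\le\|x-y\|_1\le|x-y|^2.$$

Thus $f_2$ extends to a 1-Lipschitz function on $\mathbb R^n$. Both functions have mean zero under symmetric laws in our class.

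Take $\mu=q_{\gamma,0}^{\otimes n}$. Lemma 1(a), with $R=\max(C_0,u/4)$, gives $\mu(S\ge c\sqrt{nu/\gamma})\ge ce^{-u}$. So $f_1$ attains the term $\sqrt{u/\gamma}$, and $f_2$ attains $(nu/\gamma)^{1/4}$.

Put $\varepsilon=\kappa-1$. We choose a large absolute constant $\kappa_0$, and then a large absolute constant $C_2$. If $n\gamma\varepsilon^2/\kappa\le C_2$, then

$$\varepsilon\sqrt{n/\kappa}\le C\gamma^{-1/2},\qquad\sqrt{\varepsilon n}\le C\{\gamma^{-1/2}+(n/\gamma)^{1/4}\},$$

and we are done. Assume therefore that $n\gamma\varepsilon^2/\kappa>C_2$.

If $\kappa\le\kappa_0$, apply Proposition 1 with $\beta=\gamma\varepsilon/(2\kappa_0)$. The resulting law belongs to $\mathcal P_n(\gamma,\kappa)$. With probability at least $1/2$ it gives $|f_1|\ge c\varepsilon\sqrt n$ and $|f_2|\ge c\sqrt{\varepsilon n}$.

If $\kappa>\kappa_0$, put $d=\lfloor n/2\rfloor$ and write $x=(y,z)\in\mathbb R^{n-d}\times\mathbb R^d$. Set

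$$a=3\gamma,\qquad\lambda=\frac{\kappa\gamma}9,\qquad A=\frac{(n-d)\lambda}{4\pi^2},\qquad T^2=\frac{dA}{10a}\asymp\kappa n^2.$$

For large $\kappa_0$ we have $T\ge n$ and $\lambda\ge a$. Define

$$W(s)=\lambda\Big(s^2-\frac{\cos2\pi s}{4\pi^2}\Big),\qquad\psi(y,z)=\frac a2|z|^2+\sum_{j=1}^{n-d}W\Big(y_j-\frac12-\frac{S(z)}T\Big).$$

The linear map $(y,z)\mapsto(y-T^{-1}S(z)\mathbf 1,z)$ and its inverse increase squared norms by a factor of at most 3. Since $\lambda\le W''\le3\lambda$, it follows that $\gamma I\preceq\nabla^2\psi\preceq\kappa\gamma I$.

By Poisson summation and Jacobi's triple product, with $\varrho=e^{-\pi^2/\lambda}$,

$$\sum_{k\in\mathbb Z}e^{-W(k-1/2-t)}=C(\lambda)\,e^{-\lambda\cos(2\pi t)/(4\pi^2)}\prod_{j\ge1}\big(1-2\varrho^{2j-1}\cos2\pi t+\varrho^{4j-2}\big).$$

Each factor of the product is positive and decreasing in $\cos2\pi t$. Hence the marginal law of $z$ has the form in Lemma 1(b), with $R=A/10\ge cn\kappa\gamma\ge C_0$. The centered linear function $S(z)/\sqrt d$ therefore has absolute value at least $c\sqrt{\kappa n}$ with probability at least $1/2$. This attains both remaining terms. ∎

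**Proof of Theorem 1(i):** Let $t$ denote $t_{\rm Lip}$, or $t_{\rm cvx}$ if $f$ is convex. Let $m_f$ be a median of $f$, and suppose that $\mu(f\ge m_f+s)\ge e^{-u}/2$.

Let $\rho$ and $\rho'$ be $\mu$ conditioned on finite subsets of $\{f\ge m_f+s\}$ and $\{f\le m_f\}$, of masses at least $e^{-u}/4$ and $1/4$. Apply Lemma 3, in which $H\le u+\log16\le4u$. Its coupling gives

$$s\le\mathrm E[f(X)-f(Y)]\le\sqrt D.$$

For convex $f$, take a subgradient at $X$ and condition on $X$. This replaces $\sqrt D$ by $\sqrt B$. In both cases $s\le Ct(u)$.

The same argument applies to the sets $\{f\ge m_f\}$ and $\{f\le m_f-s\}$. Thus $\mu(|f-m_f|>Ct(u))\le e^{-u}$ for all $u\ge1$. Since $t(u)\le\sqrt u\,t(1)$, integration gives $|\mathrm E_\mu f-m_f|\le Ct(1)$, which completes the proof. ∎

**Proof of Theorem 2:** We first tensorize Lemma 5. Let $f_{-1},f_1$ be positive functions on $\mathbb R^n$ whose restrictions to lines parallel to the axes belong to the class $\mathcal M$ of Section 3.3. Then, with $C=C(r,K)$,

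$$\sum_{k\in\mathbb Z^n}\sup_{v\in\mathbb R^n}\sqrt{f_{-1}(k-v)f_1(k+v)}\,e^{h^2|v|^2/4}\ge e^{-Cnh^{2r-2}}\Big(\sum_{\mathbb Z^n}f_{-1}\sum_{\mathbb Z^n}f_1\Big)^{1/2}.\tag{3.3}$$

To prove this by induction, write $k=(k_1,k')$ and $v=(v_1,v')$. Use $\sum_{k'}\sup_{v_1}\ge\sup_{v_1}\sum_{k'}$ and the induction hypothesis for fixed $k_1,v_1$. Then apply Lemma 5 to $p_{\pm1}(s)=\sum_{k'}f_{\pm1}(s,k')$. These functions are increasing limits of members of $\mathcal M$, and the lemma extends to them by monotonicity.

Now take $f_{\pm1}(x)=\exp\{-V(hx)\pm h\langle\lambda,x\rangle\}$. By strong convexity, the $k$th term on the left of (3.3) is at most

$$e^{-V(hk)}\sup_ve^{h\langle\lambda,v\rangle-h^2|v|^2/4}=e^{-V(hk)+|\lambda|^2}.$$

Hence

$$\mathrm Ee^{\langle\lambda,X\rangle}\,\mathrm Ee^{-\langle\lambda,X\rangle}\le\exp(2|\lambda|^2+2Cnh^{2r-2}).$$

Jensen's inequality for the second factor proves (2.2).

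For (ii), apply Proposition 1 with $\gamma=h^2$ and $\beta=c(r)\delta h^r$, where $c(r)$ is small, and put $G_h(x)=G(x/h)$.

Finally, (2.2) bounds the two-sided tail of a centered unit linear statistic by $2\exp(-s^2/8+Cnh^{2r-2})$. Integration gives the upper variance bound. When $nh^{2r-2}$ is large, the lower bound follows from (ii) with $\delta=\min(1,K-1)$. Otherwise take $V=|x|^2/2$ and use Lemma 1(a) with $a=h^2$ and $R=C_0$. ∎

### 3.2. Some lemmas

**Lemma 1.** *[Periodic perturbation of a discrete Gaussian] There is an absolute constant $C_0\ge3$ with the following property. Let $0<a\le3$, $Q=q_{a,0}^{\otimes d}$, $T>0$ and $R=aT^2/d\ge C_0$.*

*(a) We have $Q(|S-T/2|\le T/4)\ge e^{-4R}/4$.*

*(b) Let $U(s)-As$ be nondecreasing on $[-1,1]$, where $A\ge10R$. Then the symmetric law $P\propto e^{-U(\cos(2\pi S/T))}Q$ satisfies $P(|S|\ge T/6)\ge1/2$.*

**Proof:** Put $\tau=T/(2d)$. Obtain $Q'$ from $Q$ by adding to each coordinate an independent variable with values in $\{\lfloor\tau\rfloor,\lceil\tau\rceil\}$ and mean $\tau$.

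If $\tau\le1$, the relative entropy per coordinate is at most the $\chi^2$-divergence, which equals $\tau^2(e^a-1)\le7a\tau^2$. If $\tau>1$, it is at most $2a\tau^2$ by convexity, since a shift by the integer $j$ costs $aj^2/2$. Thus $\mathrm{KL}(Q'\|Q)\le2R$.

Under $Q'$, the sum $S$ has mean $T/2$ and variance at most $Cd/a=CT^2/R$. For large $C_0$, the event $E$ in (a) therefore has $Q'(E)\ge1/2$. The entropy inequality

$$Q'(E)\log(1/Q(E))\le\mathrm{KL}(Q'\|Q)+\log2$$

proves (a).

For (b), normalize $U(0)=0$. Then $U(\cos(2\pi S/T))$ is at most $0$ on $E$ and at least $A/2$ on $\{|S|<T/6\}$. Hence $P(|S|<T/6)\le e^{-A/2}/Q(E)\le4e^{-R}\le1/2$. ∎

Let $\rho,\rho'$ be finitely supported laws on $\mathbb Z$, and let $(X,Y)$ be their monotone (quantile) coupling. Let $\nu_-$ and $\nu_+$ be the laws of the floor and the ceiling of $(X+Y)/2$. Theorem 8 of [7] states that

$$\mathcal H(\nu_-)+\mathcal H(\nu_+)\ge\mathcal H(\rho)+\mathcal H(\rho').\tag{3.4}$$

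Mixing the two roundings gains additional entropy. This gain controls moves of length one, which are the moves for which (1.2) fails.

**Lemma 2.** *[Entropy gained by random rounding] Put $\nu=(\nu_-+\nu_+)/2$ and $J=2\mathcal H(\nu)-\mathcal H(\rho)-\mathcal H(\rho')$. Then $J\ge0$. For every $q=q_{\gamma,b}$ with $\gamma\le1$,*

$$\mathrm E\big[P(|X-Y|=1\mid X)^2\big]\le C\big(J/\gamma+\mathrm{KL}(\rho\|q)+\mathrm{KL}(\rho'\|q)\big).$$

**Proof:** Put $\alpha_j=|\nu_+(j)-\nu_-(j)|/(2\sqrt{\nu(j)})$, with $0/0=0$. From (3.4) and $(1+s)\log(1+s)+(1-s)\log(1-s)\ge s^2$, we obtain $J\ge\sum_j\alpha_j^2$.

Let $\eta^2=\mathrm{KL}(\rho\|q)+\mathrm{KL}(\rho'\|q)$. Since $J\ge0$ and $-\log q$ is convex, $2\mathrm{KL}(\nu\|q)\le\eta^2$. Relative entropy dominates squared Hellinger distance, so

$$\|\sqrt\rho-\sqrt q\|_2\le\eta,\qquad\|\sqrt\nu-\sqrt q\|_2\le\eta.$$

Define $F(k)=P(X+Y=2k+1)$ and $\phi(k)=P(X=k,\ |X-Y|=1)$. Then

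$$\phi(k)\le F(k)+F(k-1),\qquad|F(j)-F(j-1)|=2\alpha_j\sqrt{\nu(j)}.$$

Sum the increments of $F$ over $j\ge k$ if $k\ge b$, and over $j\le k$ otherwise. In either range, $q(j)\le q(k)e^{-\gamma(j-k)^2/2}$. Replacing $\sqrt\nu$ by $\sqrt q$ and bounding the error by Cauchy–Schwarz gives

$$\phi(k)\le4\sqrt{q(k)}\,\Gamma_k+s,\qquad\Gamma_k=\sum_j\alpha_je^{-\gamma(j-k)^2/4},\qquad s=4\eta\sqrt J.$$

By Young's convolution inequality, $\sum_k\Gamma_k^2\le CJ/\gamma$. Since $0\le\phi\le\rho$, we have pointwise

$$\frac\phi{\sqrt\rho}\le|\sqrt\rho-\sqrt q|+\min\Big(\sqrt q,\frac\phi{\sqrt q}\Big)\le|\sqrt\rho-\sqrt q|+4\Gamma+\min\Big(\sqrt q,\frac s{\sqrt q}\Big).$$

For $s>0$ there is a real number $L$ such that, for all $k$,

$$\min\Big(q(k),\frac{s^2}{q(k)}\Big)=s\,e^{-\gamma|(k-b)^2-L|/2}\le s\,e^{-\gamma(|k-b|-\sqrt{L_+})^2/2}.$$

By (3.1), the sum over $k$ is at most $Cs/\sqrt\gamma$. Therefore

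$$\sum_k\frac{\phi(k)^2}{\rho(k)}\le C\big(\eta^2+J/\gamma+\eta\sqrt{J/\gamma}\big)\le C(\eta^2+J/\gamma).\qquad∎$$

For laws $\rho,\rho'$ on $\mathbb Z^n$, the Knothe coupling $(X,Y)$ is constructed successively. Given $\mathcal F_{i-1}=\sigma(X_{<i},Y_{<i})$, the pair $(X_i,Y_i)$ is the monotone coupling of the $i$th conditional marginals $\rho(\cdot\mid X_{<i})$ and $\rho'(\cdot\mid Y_{<i})$.

**Lemma 3.** *[Transport inequalities] Let $\mu\in\mathcal P_n(\gamma,\kappa)$ with $\gamma\le1$. Let $\rho,\rho'$ be finitely supported, and put $H=\mathrm{KL}(\rho\|\mu)+\mathrm{KL}(\rho'\|\mu)$. Their Knothe coupling satisfies*

$$D:=\mathrm E|X-Y|^2\le Ct_{\rm Lip}(H)^2,\qquad B:=\sum_i\mathrm E\big[\mathrm E(|X_i-Y_i|\mid X)^2\big]\le Ct_{\rm cvx}(H)^2.$$

**Proof:** Put $\varepsilon=\kappa-1$, and let $N$ be the expected number of odd coordinates of $X-Y$. Then $N\le\min(n,D,\sqrt{nB})$.

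*Step 1: a random midpoint.* Round the half-integer coordinates of $(X+Y)/2$ up or down by independent fair coins, and call the result $M$. Let $J_i$ be the quantity of Lemma 2 for the $i$th conditional coupling, and put $J=\sum_i\mathrm EJ_i$. The chain rule, and the fact that conditioning reduces entropy, give

$$2\mathcal H(M)\ge\mathcal H(X)+\mathcal H(Y)+J.$$

The rounding error is conditionally centered, with expected squared norm $N/4$. The Hessian bounds therefore give

$$2\mathrm E\psi(M)\le\mathrm E\psi(X)+\mathrm E\psi(Y)-\gamma D/4+\kappa\gamma N/4.$$

The law of $M$ has nonnegative relative entropy with respect to $\mu$. Consequently,

$$(D-N)+4J/\gamma\le4H/\gamma+\varepsilon N.\tag{3.5}$$

If $\varepsilon\ge1$, then $B\le D\le4H/\gamma+\kappa n$, which suffices. Assume from now on that $\varepsilon\le1$.

*Step 2: moves of length one.* Let $b$ minimize $\psi$ on $\mathbb R^n$. Put $\mu_0=\bigotimes_iq_{\gamma,b_i}$ and $H_0=\mathrm{KL}(\rho\|\mu_0)+\mathrm{KL}(\rho'\|\mu_0)$. Every integer $k$ satisfies $k^2\mathbf 1_{|k|\ge2}\le\frac98(k^2-\mathbf 1_{k\text{ odd}})$. Hence

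$$B\le\tfrac94(D-N)+2\sum_i\mathrm E\big[P(|X_i-Y_i|=1\mid X)^2\big].$$

Given $X_{\le i}$, the vectors $X_{>i}$ and $Y_{\le i}$ are independent. We may thus replace the conditioning on $X$ by conditioning on $X_{\le i}$. By Jensen's inequality, conditioning instead on $(\mathcal F_{i-1},X_i)$ can only increase the sum. Lemma 2, the chain rule and (3.5) now give

$$B\le C(D-N+J/\gamma+H_0)\le C(H/\gamma+\varepsilon\sqrt{nB}+H_0).$$

It follows that

$$B\le C(H/\gamma+\varepsilon^2n+H_0).\tag{3.6}$$

*Step 3: comparison of entropies.* The function $g(x)=\psi(x)-\gamma|x-b|^2/2$ is convex, and $|\nabla g(x)|\le\varepsilon\gamma|x-b|$. By (3.1), $\mathrm E_{\mu_0}|\nabla g|^2\le C\varepsilon^2\gamma n$.

Apply (3.6) with reference measure $\mu_0$, for which the parameter $\varepsilon$ is zero. Take the first marginal to be $\mu_0$ conditioned on a large box, and the second to be $\rho$. Use convexity of $g$ and Cauchy–Schwarz, and let the box increase to $\mathbb Z^n$. This gives

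$$\mathrm E_{\mu_0}g-\mathrm E_\rho g\le C\big(\mathrm E_{\mu_0}|\nabla g|^2\big)^{1/2}\sqrt{\mathrm{KL}(\rho\|\mu_0)/\gamma}\le C\varepsilon\sqrt{n\,\mathrm{KL}(\rho\|\mu_0)}.$$

On the other hand, Jensen's inequality gives

$$\mathrm{KL}(\rho\|\mu_0)=\mathrm{KL}(\rho\|\mu)-\mathrm E_\rho g-\log\mathrm E_{\mu_0}e^{-g}\le\mathrm{KL}(\rho\|\mu)+\mathrm E_{\mu_0}g-\mathrm E_\rho g.$$

These inequalities and their counterparts for $\rho'$ imply $H_0\le2H+C\varepsilon^2n$. Thus (3.6) gives $B\le C(H/\gamma+\varepsilon^2n)$. Finally, by (3.5),

$$D\le4H/\gamma+2\sqrt{nB}\le C\big(H/\gamma+\sqrt{nH/\gamma}+\varepsilon n\big).\qquad∎$$

### 3.3. A Prékopa–Leindler inequality for lattice sums of smooth functions

In this subsection, constants may depend on $r$ and $K$. We write $\sum F=\sum_{k\in\mathbb Z}F(k)$, and $H^r$ denotes the $L^2$ Sobolev space on $\mathbb R$. Recall that $|\sum F-\int F|\le\|F'\|_1$ for $F\in W^{1,1}(\mathbb R)$.

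**Lemma 4.** *[Sampling a square] Let $r\ge3$, and let $g\in H^r$ be real. Suppose that $g^{(r)}=R_1+R_2$, where $R_1\in L^2$, $R_2\in H^1$ and $\|R_1\|_2+\|R_2'\|_2\le\delta$. Then*

$$\Big|\sum g^2-\int g^2\Big|+\Big|\sum(g^2)''\Big|\le C\delta(\|g\|_2+\delta).$$

**Proof:** Use the Fourier characters $e^{2\pi\mathrm i\xi x}$. Write $g=g_<+g_>$, where $g_<$ contains the frequencies $|\xi|\le1/4$. By Plancherel's theorem, $\|g_<\|_{H^3}\le C\|g\|_2$ and $\|g_>\|_{H^3}\le C\delta$.

The spectrum of $g_<^2$ lies in $[-1/2,1/2]$. By Poisson summation, $g_<^2$ contributes zero to both expressions. The remainder $F=2g_<g_>+g_>^2$ satisfies $\|F\|_{W^{3,1}}\le C\delta(\|g\|_2+\delta)$. Apply the recalled inequality to $F$ and $F''$, using $\int F''=0$. ∎

Let $\mathcal M$ consist of the nonempty finite sums of functions $e^{-\phi}$, where $\phi\in C^r(\mathbb R)$, $\phi''\ge h^2$, and $|\phi^{(j)}|\le Kh^j$ for $2\le j\le r$.

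**Lemma 5.** *[Prékopa–Leindler with a small defect] Let $r\ge2$, $0<h\le1$ and $p_{-1},p_1\in\mathcal M$. Put*

$$\Pi(x)=\sup_{v\in\mathbb R}\sqrt{p_{-1}(x-v)p_1(x+v)}\,e^{h^2v^2/4}.$$

*Then $\sum\Pi\ge e^{-Ch^{2r-2}}\big(\sum p_{-1}\sum p_1\big)^{1/2}$.*

Approximating each sum separately by an integral costs $h^r$. For $r\ge3$, the smaller defect comes from cancellation between these errors.

**Proof:** *Step 1: a crude bound.* Sums of log-convex functions are log-convex. Hence $\log p_{\pm1}+Kh^2x^2/2$ is convex, and so is $\log\Pi+Kh^2x^2/2$. Comparing with endpoint and midpoint values on unit intervals gives

$$\int\Pi\le e^{Kh^2/8}\sum\Pi,\qquad\sum p_{\pm1}\le e^{Kh^2/8}\int p_{\pm1}.$$

The continuous Prékopa–Leindler inequality says that $\int\Pi\ge(\int p_{-1}\int p_1)^{1/2}$. This proves the assertion with the factor $e^{-Kh^2/4}$. We may therefore assume that $r\ge3$ and that $h$ is smaller than a constant depending on $r$ and $K$.

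*Step 2: continuous transport.* Normalize $\int p_{\pm1}=1$, and let $F_{\pm1}$ be the distribution functions. The equation $F_{-1}(x-v)=F_1(x+v)$ defines a function $v=v(x)$ of class $C^{r+1}$. Differentiation gives

$$p_0(x):=p_{-1}(x-v)(1-v')=p_1(x+v)(1+v'),\qquad v'=\tanh\Big(\frac12\log\frac{p_{-1}(x-v)}{p_1(x+v)}\Big).\tag{3.7}$$

The maps $x\mapsto x\pm v(x)$ are increasing diffeomorphisms of $\mathbb R$ that send the probability density $p_0$ to $p_{\pm1}$. Define

$$\Lambda(x)=1+\sum_{t=\pm1}\sum_{j=1}^rh^{-j}\frac{|p_t^{(j)}|}{p_t}\big(x+tv(x)\big).$$

Every moment of $\Lambda$ under $p_0$ is bounded in terms of its order, $r$ and $K$. Indeed, a single normalized component $p\propto e^{-\phi}$ with mode $y_0$ satisfies

$$p(y)\le Che^{-h^2(y-y_0)^2/2},\qquad|p^{(j)}(y)|/p(y)\le Ch^j(1+h|y-y_0|)^j.$$

The resulting bounds on $\int|p^{(j)}/p|^sp$, $s\ge1$, pass to mixtures by Jensen's inequality.

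Write $\widetilde O(h^j)$ for a quantity bounded by $Ch^j\Lambda^C$. For $1\le j\le r$,

$$\partial_x^j\log p_{\pm1}(x\pm v)=\widetilde O(h^j),\qquad v^{(j+1)}=\widetilde O(h^j),\qquad(\log p_0)^{(j)}=\widetilde O(h^j).\tag{3.8}$$

This follows by induction on $j$, starting from $|v'|<1$. The chain rule gives the first bound from the bounds on $v',\dots,v^{(j)}$. The other two then follow from (3.7), because all derivatives of positive order of $\tanh$ and $\log(1+\tanh)$ are bounded.

*Step 3: separating large displacements.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1/4,1/4]$ and has compact support in $(-1/2,1/2)$. Put

$$\vartheta=\frac\pi2\big(1-\chi(v')\chi(hv)\big),\qquad\Omega=\{|v'|<1/2,\ |hv|<1/2\}.$$

Then $\vartheta^{(j)}=\widetilde O(h^j)$ for $1\le j\le r$, and $\vartheta=\pi/2$ near every point outside $\Omega$. For $t\in[-1,1]$, regard the following as functions of $y=x+tv(x)$:

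$$a_t=\cos\vartheta\sqrt{\frac{p_0}{1+tv'}},\qquad b_t=\sin\vartheta\sqrt{\frac{p_0}{1+tv'}},\qquad g_t=va_t.$$

Here $\vartheta,p_0,v,v'$ are evaluated at $x$. For $t\in\{-1,0,1\}$ we have $a_t(y)^2+b_t(y)^2=p_t(y)$. The norms $\|g_t\|_2$ and $\|b_t\|_2$ do not depend on $t$. Set

$$\omega^2=h^2\|g_0\|_2^2+\|b_0\|_2^2,\qquad\text{so that}\qquad h^2\int_\Omega v^2p_0\le\omega^2\le1.$$

We have $\partial_y=(1+tv')^{-1}\partial_x$, and $1/2\le1+tv'\le3/2$ on $\Omega$. By (3.8), on $\Omega$,

$$|\partial_y^ja_t|+|\partial_y^jb_t|=\widetilde O(h^j)\sqrt{p_0},\qquad\partial_y^{j+1}v=\widetilde O(h^j),\qquad0\le j\le r.$$

Near points outside $\Omega$, we have $a_t=0$, and $b_t=\sqrt{p_t}$ for $t\in\{-1,0,1\}$. Hence $\|b_t^{(r)}\|_2\le Ch^r$ for these three values of $t$.

For every $t$, write $g_t^{(r)}=R_1+R_2$ with $R_1=v\,\partial_y^ra_t$. Each term of $R_2$ has at most $r-1$ derivatives on $a_t$ and between 1 and $r$ derivatives on $v$. It can therefore be differentiated once more, and $\|R_2'\|_2\le Ch^r$. Also, since $|v|\le1/h$ on $\Omega$, Cauchy–Schwarz gives

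$$\|R_1\|_2^2\le Ch^{2r-1}\int_\Omega|v|\Lambda^Cp_0\le Ch^{2r-2}\omega.$$

Put $\mathcal E=h^{r-1}\omega+h^{r-2}\omega^{3/2}+h^{2r-2}$. Since $\|g_t\|_2\le\omega/h$ and $\|b_t\|_2\le\omega$, Lemma 4 yields

$$\Big|\sum g_t^2-\|g_0\|_2^2\Big|+\Big|\sum(g_t^2)''\Big|\le C\mathcal E\qquad(-1\le t\le1),\tag{3.9}$$

$$\Big|\sum b_t^2-\|b_0\|_2^2\Big|\le C\mathcal E\qquad(t=-1,0,1).\tag{3.10}$$

*Step 4: cancellation.* For a test function $\varphi$, we have $\int\varphi\,a_t^2\,dy=\int\varphi(x+tv)\,p_0\cos^2\vartheta\,dx$. Its second derivative in $t$ is $\int\varphi''g_t^2\,dy$. Taylor's formula therefore gives

$$a_{-1}^2+a_1^2-2a_0^2=\int_{-1}^1(1-|t|)\,(g_t^2)''\,dt.$$

Both sides are continuous, so the identity holds pointwise. We may sum it over $\mathbb Z$, because $\sum|(g_t^2)''|\le C\|g_t\|_{H^3}^2$ is bounded in $t$. By (3.9) and (3.10),

$$\Big|\sum p_{-1}+\sum p_1-2\sum p_0\Big|\le C\mathcal E.\tag{3.11}$$

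Choose $v=v(x)$ in the definition of $\Pi$. Wherever $\sin\vartheta\ne0$, we have $|v'|\ge1/4$ or $|hv|\ge1/4$. Thus (3.7) gives

$$\Pi\ge\frac{p_0\,e^{h^2v^2/4}}{\sqrt{1-v'^2}}\ge p_0\Big(1+\frac{h^2v^2}4+\frac{v'^2}2\Big)\ge p_0+c\,(h^2g_0^2+b_0^2).$$

Summing and using (3.9)–(3.11), we obtain

$$\sum\Pi\ge\frac12\Big(\sum p_{-1}+\sum p_1\Big)+c\omega^2-C\mathcal E.$$

By Young's inequality,

$$c\omega^2-C\mathcal E\ge-C(h^{2r-2}+h^{4r-8})\ge-Ch^{2r-2},$$

where the last step uses $r\ge3$. Finally, $\sum p_{\pm1}\ge1-\|p_{\pm1}'\|_1\ge1-Ch\ge1/2$. The arithmetic–geometric mean inequality now gives

$$\sum\Pi\ge(1-Ch^{2r-2})\Big(\sum p_{-1}\sum p_1\Big)^{1/2},$$

which proves the lemma for small $h$. ∎

## 4. Conclusions

Restricting a strongly log-concave density to a fixed lattice can destroy dimension-free concentration, even when the Hessian of its potential is arbitrarily close to a multiple of the identity. For $n\ge2$ and $\gamma\le1$, Theorem 1 gives the exact order of the loss for Lipschitz and convex Lipschitz statistics, including suprema of multiplier processes. For weighted sums, Theorem 2 shows that bounds on derivatives of orders $2,\dots,r$ guarantee bounded variance exactly when the mesh is $O(n^{-1/(2r-2)})$. We have not determined whether this mesh also suffices for nonlinear convex Lipschitz statistics when $r\ge3$.

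## References

1. N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong, Universality of spectral independence with applications to fast mixing in spin glasses, arXiv:2307.10466.
2. W. Banaszczyk, Inequalities for convex bodies and polar reciprocal lattices in $\mathbb R^n$, *Discrete Comput. Geom.*, **13** (1995), 217–231.
3. S. G. Bobkov, M. Ledoux, From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities, *Geom. Funct. Anal.*, **10** (2000), 1028–1052.
4. Z. Chen, S. Wang, High-dimensional ultra-log-concave distributions, arXiv:2609.23994.
5. R. Eldan, O. Shamir, Log concavity and concentration of Lipschitz functions on the Boolean hypercube, arXiv:2007.13108.
6. M. Fradelizi, L. Gavalakis, M. Rapaport, On the monotonicity of discrete entropy for log-concave random vectors on $\mathbb Z^d$, arXiv:2401.15462.
7. N. Gozlan, C. Roberto, P.-M. Samson, P. Tetali, Transport proofs of some discrete variants of the Prékopa–Leindler inequality, arXiv:1905.04038.
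8. D. Halikias, B. Klartag, B. A. Slomka, Discrete variants of Brunn–Minkowski type inequalities, *Ann. Fac. Sci. Toulouse Math.*, **30** (2021), 267–279.
9. D. Iglesias, J. Yepes Nicolás, A. Zvavitch, Brunn–Minkowski type inequalities for the lattice point enumerator, arXiv:1911.12874.
10. B. Klartag, J. Lehec, Poisson processes and a log-concave Bernstein theorem, arXiv:1802.04176.
11. M. Ledoux, M. Talagrand, *Probability in Banach spaces*, Berlin: Springer, 1991.
12. K. Marton, A measure concentration inequality for contracting Markov chains, *Geom. Funct. Anal.*, **6** (1996), 556–571.
13. B. Maurey, Some deviation inequalities, *Geom. Funct. Anal.*, **1** (1991), 188–197.
14. Y. Ollivier, C. Villani, A curved Brunn–Minkowski inequality on the discrete hypercube, *SIAM J. Discrete Math.*, **26** (2012), 983–996.
15. B. A. Slomka, A remark on discrete Brunn–Minkowski type inequalities via transportation of measure, arXiv:2008.00738.
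16. P. van Hintum, From Brunn–Minkowski to Prékopa–Leindler and Borell–Brascamp–Lieb: discrete inequalities, arXiv:2511.04806.
17. H. Zhang, H. Huang, Concentration for multiplier empirical processes with dependent weights, *AIMS Math.*, **8** (2023), 28738–28752.
18. H. Zhang, J. Jia, Elastic-net regularized high-dimensional negative binomial regression: consistency and weak signals detection, *Stat. Sinica*, **32** (2022), 181–207.
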